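# Square-Root Error Soundness for Numerical Fuzz under Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kellison and Hsu's type system Numerical Fuzz guarantees that a program of type $M_{ru}\,\mathbf{num}$ has roundoff error at most $ru$, where $u$ is the unit roundoff. We strengthen this theorem for their arithmetic instance: higher-order programs over the positive reals with addition, multiplication, division and square root, with error measured in relative precision and with no underflow or overflow. We refine types by a variance grade $v$ and an index $\kappa$ that accounts for roots. If $r$, $v$ and $\kappa$ are finite, then under stochastic rounding the error is at most
$$u\sqrt{\tfrac12 v\ln(2/\delta)}+\tfrac18u^2(r+\kappa v)$$
with probability at least $1-\delta$. No terms are neglected, and the size of the program is unrestricted. One can take $\kappa=1$ when there are no roots, and $v=r$ when no monadic binding amplifies error.

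The full theorem allows biased rounding and contains the worst-case bound as a special case. For stochastic rounding it is asymptotically optimal, constants included, over programs with $r=v$. We also show that $\kappa$ cannot be removed, and we extend the bound to subtraction at the cost of a condition number.

## 1 Introduction

A worst-case analysis of $n$ rounding errors must assume that they all push the result in the same direction, and so it gives a bound of order $nu$. Errors that are random and unbiased should largely cancel, leaving about $\sqrt n\,u$. In long or low-precision computations, this difference can decide whether an error bound says anything at all.

**Prior work: worst-case types and probabilistic bounds.** Kellison and Hsu [1] introduced $\Lambda_{\mathbf{num}}$, or Numerical Fuzz, which combines sensitivity types with a graded monad. Their main result, *error soundness*, states that the grade bounds the distance between a program's ideal and floating-point results. They also define monads for randomized rounding, but the grades of these monads still accumulate linearly. They leave sharper probabilistic bounds to future work.

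Square-root bounds are known for many individual algorithms [6, 7, 9, 10, 13]. The most general result we know is due to de Oliveira Castro, El Arar, Petit and Sohier [8]; see also the recent survey [12]. It covers computation graphs built from $+$, $-$ and $\times$, provided that the two operands of a product never share a rounding error. Division, roots and the squaring of a computed number are outside its scope.

**Analyzing random roundoff: the obstacles.** A nonlinear operation turns an unbiased error into a biased one, so the total error is no longer a martingale. The resulting drift depends on second derivatives, whereas sensitivity types describe first derivatives. Estimating second derivatives by the chain rule gives a drift of order $n^2u^2$ for a chain of $n$ non-expansive steps. That estimate is no better than the worst case once $n$ reaches $1/u$.

The hoped-for bound can also be false. Section 6 gives $\Lambda_{\mathbf{num}}$ programs with $n$ roundings, each of sensitivity one, whose error under stochastic rounding is of order $nu$.

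**This work: a square-root law by typing.** Our language $\Lambda_{\mathbf{sr}}$ refines the arithmetic instance of $\Lambda_{\mathbf{num}}$. Consider a closed program of type $M_{r,v}\,\mathbf{num}_\kappa$ with finite indices, and a rounding scheme with *bias* $\beta$ and *spread* $\epsilon$ (Definition 2.1). Theorem 4.8 shows that, with probability at least $1-\delta$, the error in relative precision is at most
$$\beta r+\epsilon\sqrt{\tfrac12v\ln(2/\delta)}+\tfrac18\epsilon^2(r+\kappa v).\tag{1}$$

Deterministic rounding has $\epsilon=0$ and $\beta=u$, so (1) becomes the bound of [1]. Stochastic rounding has $\beta=0$ and $\epsilon\le u$. If $r$ and $v$ are $O(n)$, and $\kappa$ and $\delta$ are fixed, its error is therefore $O(\sqrt n\,u)$ for all $n\le u^{-2}$.

The proof uses no derivatives. We show that a suitable power of the result is a *concave* function of suitable powers of each rounding factor, and that the exponents can be read from the type. Jensen's inequality then removes the roundings one at a time.

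**Outline of paper.** Section 2 introduces the rounding model and the new indices. The technical contributions are:

- The language $\Lambda_{\mathbf{sr}}$, which accepts every program of the arithmetic instance of $\Lambda_{\mathbf{num}}$ (Section 3).
- A moment inequality for subtraction-free expressions, and the error soundness theorem derived from it (Section 4).
- Bounds for recurrences with division, roots and reused results (Section 5).
- Lower bounds that match the theorem and show the need for $\kappa$ (Section 6).
- An extension to subtraction, which removes the restriction on products in [8] (Section 7).

Sections 8 and 9 discuss related work and remaining limitations.

## 2 A Tour of $\Lambda_{\mathbf{sr}}$

### 2.1 Rounding Schemes

As in [1], we measure error by Olver's relative precision [5], $RP(x,\tilde x)=|\ln(\tilde x/x)|$. We consider binary formats with $d\ge2$ significant bits and an unbounded exponent range, and we put $u=2^{1-d}$. Adjacent positive floating-point numbers have ratio at most $1+u$.

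**Definition 2.1.** A *rounding scheme* is a possibly randomized procedure that replaces a nonzero number $x$ by $xY$, where $Y>0$. It may consult the whole past of the computation. It has *bias* $\beta$ and *spread* $\epsilon$ if, conditionally on that past and on $x$,
$$\ln Y\text{ lies in an interval of length }\epsilon,\qquad|\ln\mathbb E\,Y|\le\beta .\tag{2}$$

The rounding errors need not be independent. There are three main examples.

- A deterministic $\rho$ with $RP(x,\rho(x))\le u$ has bias $u$ and spread $0$.
- *Stochastic rounding* returns one of the two floating-point neighbors of $x$, using fresh randomness, so that the mean is $x$. It has bias $0$ and spread $\ln(1+u)\le u$.
- *Limited-precision stochastic rounding* [11] first rounds $x$ to $d+j$ bits and then rounds stochastically. It has bias $2^{-j}u$ and spread $\ln(1+u)$.

### 2.2 Grades and Indices: A Motivating Example

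We count grades in units of one rounding, so $\mathbf{rnd}$ has grade $(r,v)=(1,1)$. When a result is passed to an $s$-sensitive function, $r$ is multiplied by $s$ and $v$ by $s^2$.

One step of a continued fraction, $x\mapsto a+b/x$, is $1$-sensitive and rounds twice. A chain of $n$ steps has grade $(2n,2n)$, and its leading error term under stochastic rounding is $u\sqrt{n\ln(2/\delta)}$. In contrast, $j$ rounded squarings have grade $(2^j-1,(4^j-1)/3)$. Here $\sqrt v$ is comparable to $r$, because the first rounding dominates and little can cancel it.

The index $\kappa$ addresses a different issue. The function $x\mapsto((1+x^N)/2)^{1/N}$ is $1$-sensitive for every $N$, but it tends to $\max(1,x)$. At the corner $x=1$, this limit converts an unbiased error of order $u$ into a bias of order $u$. The cause is an $N$-sensitive sum hidden under a root. The index bounds how much more sensitive such a sum can be than the type of the result suggests. A square root doubles the index, and squaring halves it again.

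## 3 The Language $\Lambda_{\mathbf{sr}}$

### 3.1 Syntax

Let $s,r,v\in[0,\infty]$, $\kappa\in[1,\infty]$ and $c\in(0,\infty)$, with $0\cdot\infty=\infty\cdot0=0$. Types and terms are
$$\sigma,\tau::=\mathbf{unit}\mid\mathbf{num}_\kappa\mid\sigma\times\tau\mid\sigma\otimes\tau\mid\sigma+\tau\mid\sigma\multimap\tau\mid{!_s}\sigma\mid M_{r,v}\,\tau,$$
$$\begin{aligned}e,f::={}&x\mid\langle\rangle\mid c\mid\lambda x.e\mid e\,f\mid\langle e,f\rangle\mid\pi_ie\mid(e,f)\mid\mathbf{let}\,(x,x')=e\ \mathbf{in}\ f\\&\mid\mathbf{in}_i\,e\mid\mathbf{case}(e,x.f_1,x.f_2)\mid[e]\mid\mathbf{let}\,[x]=e\ \mathbf{in}\ f\mid\mathbf{let}\,x=e\ \mathbf{in}\ f\\&\mid\mathbf{op}(e)\mid\mathbf{ret}\,e\mid\mathbf{rnd}\,e\mid\mathbf{bind}(e,x.f)\mid\mathbf{par}\,e.\end{aligned}$$

We allow arbitrary terms where [1] requires values, and we write $\mathbf{bind}$ for its $\textbf{let-bind}$. The additional construct $\mathbf{par}$ runs both components of a pair of computations.

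### 3.2 Static Semantics

A context $\Gamma$ contains bindings $x:_s\sigma$. Contexts are added and scaled by adding and scaling their sensitivities, and an absent variable has sensitivity $0$.

| Rule | Premises | Conclusion |
|---|---|---|
| Var | $s\ge1$ | $\Gamma,x:_s\sigma\vdash x:\sigma$ |
| Unit, Const | | $\Gamma\vdash\langle\rangle:\mathbf{unit}$ and $\Gamma\vdash c:\mathbf{num}_\kappa$ |
| $\multimap$I | $\Gamma,x:_1\sigma\vdash e:\tau$ | $\Gamma\vdash\lambda x.e:\sigma\multimap\tau$ |
| $\multimap$E | $\Gamma\vdash e:\sigma\multimap\tau$; $\ \Theta\vdash f:\sigma$ | $\Gamma+\Theta\vdash e\,f:\tau$ |
| $\times$I | $\Gamma\vdash e:\sigma$; $\ \Gamma\vdash f:\tau$ | $\Gamma\vdash\langle e,f\rangle:\sigma\times\tau$ |
| $\times$E | $\Gamma\vdash e:\sigma_1\times\sigma_2$ | $\Gamma\vdash\pi_ie:\sigma_i$ |
| $\otimes$I | $\Gamma\vdash e:\sigma$; $\ \Theta\vdash f:\tau$ | $\Gamma+\Theta\vdash(e,f):\sigma\otimes\tau$ |
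| $\otimes$E | $\Gamma\vdash e:\sigma\otimes\sigma'$; $\ \Theta,x:_s\sigma,x':_s\sigma'\vdash f:\tau$ | $s\Gamma+\Theta\vdash\mathbf{let}\,(x,x')=e\ \mathbf{in}\ f:\tau$ |
| $+$I | $\Gamma\vdash e:\sigma_i$ | $\Gamma\vdash\mathbf{in}_i\,e:\sigma_1+\sigma_2$ |
| $+$E | $\Gamma\vdash e:\sigma_1+\sigma_2$; $\ \Theta,x:_s\sigma_i\vdash f_i:\tau$ for $i=1,2$; $\ s>0$ | $s\Gamma+\Theta\vdash\mathbf{case}(e,x.f_1,x.f_2):\tau$ |
| !I | $\Gamma\vdash e:\sigma$ | $s\Gamma\vdash[e]:{!_s}\sigma$ |
| !E | $\Gamma\vdash e:{!_s}\sigma$; $\ \Theta,x:_{s's}\sigma\vdash f:\tau$ | $s'\Gamma+\Theta\vdash\mathbf{let}\,[x]=e\ \mathbf{in}\ f:\tau$ |
| Let | $\Gamma\vdash e:\sigma$; $\ \Theta,x:_s\sigma\vdash f:\tau$; $\ s>0$ | $s\Gamma+\Theta\vdash\mathbf{let}\,x=e\ \mathbf{in}\ f:\tau$ |
| Op | $\Gamma\vdash e:\sigma$; $\ \mathbf{op}:\sigma\multimap\tau$ | $\Gamma\vdash\mathbf{op}(e):\tau$ |
| SubNum | $\Gamma\vdash e:\mathbf{num}_\kappa$; $\ \kappa\le\kappa'$ | $\Gamma\vdash e:\mathbf{num}_{\kappa'}$ |
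| SubM | $\Gamma\vdash e:M_{r,v}\tau$; $\ r\le r'$; $\ v\le v'$ | $\Gamma\vdash e:M_{r',v'}\tau$ |
| Ret | $\Gamma\vdash e:\tau$ | $\Gamma\vdash\mathbf{ret}\,e:M_{0,0}\tau$ |
| Rnd | $\Gamma\vdash e:\mathbf{num}_\kappa$ | $\Gamma\vdash\mathbf{rnd}\,e:M_{1,1}\mathbf{num}_\kappa$ |
| Bind | $\Gamma\vdash e:M_{r,v}\sigma$; $\ \Theta,x:_s\sigma\vdash f:M_{r',v'}\tau$ | $s\Gamma+\Theta\vdash\mathbf{bind}(e,x.f):M_{sr+r',\,s^2v+v'}\tau$ |
| Par | $\Gamma\vdash e:M_{r,v}\sigma\times M_{r,v}\tau$ | $\Gamma\vdash\mathbf{par}\,e:M_{r,v}(\sigma\times\tau)$ |

The rules from Var to Op are taken from [1], which builds on Fuzz [4]. The primitive operations are exact and have the following types:
$$\begin{aligned}\mathbf{add}&:\mathbf{num}_\kappa\times\mathbf{num}_\kappa\multimap\mathbf{num}_\kappa,\\ \mathbf{mul},\mathbf{div}&:\mathbf{num}_\kappa\otimes\mathbf{num}_\kappa\multimap\mathbf{num}_\kappa,\\ \mathbf{pow}_a&:{!_s}\mathbf{num}_\kappa\multimap\mathbf{num}_{\kappa'}&&(0<a\le s<\infty,\ \ \kappa\le s\kappa'),\\ \mathbf{test}_C&:{!_\infty}\mathbf{num}_\kappa\multimap\mathbf{unit}+\mathbf{unit}&&(C\subseteq(0,\infty)\text{ Borel}).\end{aligned}$$
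Here $\mathbf{pow}_a$ computes $x^a$ and $\mathbf{test}_C$ decides membership in $C$. The square root is $\mathbf{pow}_{1/2}:{!_{1/2}}\mathbf{num}_\kappa\multimap\mathbf{num}_{2\kappa}$. In examples we use ordinary arithmetic notation, and $x^a$ is typed with $s=a$.

From now on, $\Lambda_{\mathbf{num}}$ means the arithmetic instance described in [1, §5].

**Proposition 3.1 (Embedding).** *Replacing $\mathbf{num}$ by $\mathbf{num}_\infty$ and $M_{ru}$ by $M_{r,r^2}$ turns every derivable judgment of $\Lambda_{\mathbf{num}}$ into one of $\Lambda_{\mathbf{sr}}$. If the program has no square roots, one may use $\mathbf{num}_1$. If every monadic binding in the derivation has $s\le1$, one may use $M_{r,r}$.*

*Proof.* Use induction on the derivation. For a binding, apply Bind and then SubM. The latter applies because $s^2r^2+r'^2\le(sr+r')^2$, or because $s^2r+r'\le sr+r'$ when $s\le1$. Square root is the only primitive of $\Lambda_{\mathbf{num}}$ that raises the index. All other rules carry over directly. ∎

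### 3.3 Dynamic Semantics

Evaluation is call-by-value, and the four monadic constructs are suspended computations. A computation is *run* at a *site* $k\in\mathcal S=\{0,1\}^*$. Sites serve only to name roundings, and they are ordered lexicographically.

- Running $\mathbf{ret}\,e$ evaluates $e$.
- Running $\mathbf{rnd}\,e$ evaluates $e$ and applies the rounding scheme.
- Running $\mathbf{bind}(e,x.f)$ evaluates $e$ and runs it at $k0$. It then evaluates $f$, with $x$ bound to the result, and runs it at $k1$.
- Running $\mathbf{par}\,e$ evaluates $e$, runs its components at $k0$ and then $k1$, and pairs the results.

Programs start at the empty site $\varnothing$. A computation that is bound twice is run twice. To share a rounded number, one binds it once and uses the variable twice.

The *ideal run* uses the identity as its rounding scheme. For a $\Lambda_{\mathbf{num}}$ program, the ideal run and the run with a deterministic $\rho$ give the ideal and floating-point results of [1].

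## 4 Denotational Semantics and Error Soundness

We first interpret programs as symbolic expressions in their rounding factors. We then bound the moments of an arbitrary expression, and finally show that typing controls the quantities in that bound.

### 4.1 Interpreting the Language

*Expressions* are generated by
$$t::=c\mid Y_k\mid t+t\mid t\cdot t\mid t/t\mid t^a\qquad(c,a>0,\ k\in\mathcal S).$$
A *tape* is a map $y:\mathcal S\to(0,\infty)$, and $t(y)$ is the value of $t$ at $Y_k=y_k$. We write $\mathbf 1$ for the vector of ones indexed by sites.

Interpret $\mathbf{num}_\kappa$ as the set of expressions, $!_s\sigma$ as $[\![\sigma]\!]$, and $M_{r,v}\tau$ as the set of functions $\mathcal S\to[\![\tau]\!]$. The remaining types are interpreted as singletons, products, disjoint unions and function sets.

For each tape $y$, terms receive the usual set-theoretic interpretation $[\![e]\!]_y$. Arithmetic operations build expressions, and $\mathbf{test}_C$ asks whether $t(y)\in C$. The monadic constructs are given by
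$$\begin{aligned}{}[\![\mathbf{ret}\,e]\!]_y(k)&=[\![e]\!]_y,\\ [\![\mathbf{rnd}\,e]\!]_y(k)&=[\![e]\!]_y\cdot Y_k,\\ [\![\mathbf{bind}(e,x.f)]\!]_y(k)&=[\![f]\!]_y\{x\mapsto[\![e]\!]_y(k0)\}\,(k1),\\ [\![\mathbf{par}\,e]\!]_y(k)&=\big((\pi_1[\![e]\!]_y)(k0),\ (\pi_2[\![e]\!]_y)(k1)\big).\end{aligned}\tag{3}$$

Call a random tape *admissible* for $(\beta,\epsilon)$ if each site $k$ has a $\sigma$-algebra $\mathcal F_k$ with two properties: every $y_j$ with $j<k$ is $\mathcal F_k$-measurable, and $y_k$ satisfies (2) conditionally on $\mathcal F_k$.

**Lemma 4.1 (Runs).** *Run a closed $e:M_{r,v}\mathbf{num}_\kappa$ with a scheme of bias $\beta$ and spread $\epsilon$. Let $y_k$ be the factor applied at site $k$, or $1$ if no rounding occurs there. Then the run terminates, $y$ is admissible, and the result is $t(y)$ for $t=[\![e]\!]_y(\varnothing)$.*

*Proof.* Evaluation alone starts no runs. A run at $k$ starts runs only at $k0$ and then at $k1$. Hence roundings occur at strictly increasing sites, and every run, finite or not, defines a tape.

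Fix that tape, and read (3) with numbers in place of expressions and $y_k$ in place of $Y_k$. This translates $e$ into a simply typed term with total first-order primitives, and the run is the call-by-value evaluation of that term at $\varnothing$. The run therefore terminates with the term's set-theoretic value. This value is $t(y)$, because evaluating expressions at $y$ commutes with every primitive.

Let $\mathcal F_k$ record the run until it either ends or is about to round at a site $\ge k$. This record determines all $y_j$ with $j<k$, and it determines whether site $k$ is used. Given $\mathcal F_k$, the factor $y_k$ either equals $1$ or is drawn by the scheme, so (2) holds. ∎

### 4.2 A Moment Inequality for Expressions

**Sensitivities of an expression.** For $\xi\in[0,\infty)^{\mathcal S}$, define $h_t(\xi)$ by
$$h_c=0,\quad h_{Y_k}(\xi)=\xi_k,\quad h_{t_1+t_2}=\max(h_{t_1},h_{t_2}),\quad h_{t_1t_2}=h_{t_1/t_2}=h_{t_1}+h_{t_2},\quad h_{t^a}=a\,h_t .$$
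By induction, $h_t$ is nondecreasing, positively homogeneous and subadditive. With $\mathbf e_k$ the $k$th unit vector, put
$$s_t(k)=h_t(\mathbf e_k),\qquad p_t(k)=\max\{s_{t'}(k):t'\text{ is a subexpression of }t\text{ of the form }t_1+t_2\}.$$
Here $t$ counts as a subexpression of itself, and an empty maximum is $0$. Note that $s_t(k)>0$ exactly when $Y_k$ occurs in $t$.

**Removing division.** We track an expression and its reciprocal together. Define functions $t^+$ and $t^-$ of separate positive variables $Y_k^+$ and $Y_k^-$ by
$$c^\pm=c^{\pm1},\qquad(Y_k)^\pm=Y_k^\pm,\qquad(t_1t_2)^\pm=t_1^\pm t_2^\pm,\qquad(t_1/t_2)^\pm=t_1^\pm t_2^\mp,\qquad(t^a)^\pm=(t^\pm)^a,$$
$$(t_1+t_2)^+=t_1^++t_2^+,\qquad(t_1+t_2)^-=\big(1/t_1^-+1/t_2^-\big)^{-1}.$$

**Lemma 4.2.**

1. *The functions $t^\pm$ are positive and nondecreasing in every variable.*
2. *At $Y_k^+=y_k$ and $Y_k^-=1/y_k$, we have $t^\pm=t(y)^{\pm1}$.*
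3. *At $Y_k^+=Y_k^-=e^{\xi_k}$ with $\xi\ge0$, we have $t^\pm\le t(\mathbf 1)^{\pm1}e^{h_t(\xi)}$.*

*Proof.* All three claims follow by induction on $t$. For the third, both operations used for sums are nondecreasing and homogeneous of degree one. Thus scaling their arguments by at most $e^{h_1}$ and $e^{h_2}$ scales the result by at most $e^{\max(h_1,h_2)}$. Products add the exponents, and powers scale them. ∎

For $0\ne\gamma\le1$, the function
$$N_\gamma(z_1,z_2)=(z_1^\gamma+z_2^\gamma)^{1/\gamma}$$
is nondecreasing and concave on $(0,\infty)^2$. The same is true of $z_1^\theta z_2^{1-\theta}$ for $0\le\theta\le1$. These facts are forms of the inequalities of Minkowski and Hölder [16, Ch. II]. Applying any of these functions to two positive concave functions gives a concave function.

**Lemma 4.3 (Concavity).** *Fix a site $k$ and all variables other than $Y_k^\pm$. Let $\lambda,q>0$ satisfy $q\ge\lambda s_t(k)$ and $q\ge p_t(k)$. After the substitution $Y_k^+=z_1^{1/q}$, $Y_k^-=z_2^{1/q}$, both $(t^+)^\lambda$ and $(t^-)^\lambda$ are concave functions of $(z_1,z_2)\in(0,\infty)^2$.*

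*Proof.* We use induction on $t$, for fixed $q$ and all permitted $\lambda$. The condition $q\ge p_t(k)$ passes to subexpressions.

Write $s=s_t(k)$ and $s_i=s_{t_i}(k)$. If $s=0$, both functions are constant. Otherwise it suffices to treat $\lambda=q/s$, since raising a positive concave function to a power in $(0,1]$ preserves concavity.

*Case $t=Y_k$.* The two functions are $z_1$ and $z_2$.

*Case $t=t_1^a$.* We have $(t^\pm)^{q/s}=(t_1^\pm)^{q/s_1}$, which is concave by induction.

*Case $t=t_1t_2$ or $t=t_1/t_2$.* Here $s=s_1+s_2$ and $t^\pm=g_1g_2$, where $g_i$ is one of $t_i^+$ and $t_i^-$. If some $s_i=0$, that factor is constant and the induction hypothesis applies to the other. Otherwise
$$(t^\pm)^{q/s}=\big(g_1^{q/s_1}\big)^{s_1/s}\big(g_2^{q/s_2}\big)^{s_2/s},$$
which is a weighted geometric mean of concave functions.

*Case $t=t_1+t_2$.* Here $s=\max(s_1,s_2)\le p_t(k)\le q$, so $\lambda\ge1$. Since $\lambda s_i\le q$, the functions $(t_i^\pm)^\lambda$ are concave by induction. Moreover,
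$$(t^\pm)^\lambda=N_{\pm1/\lambda}\big((t_1^\pm)^\lambda,(t_2^\pm)^\lambda\big),$$
and both exponents $\pm1/\lambda$ are at most $1$. ∎

The exponent $q$ depends only on sensitivities, and not on the depth of $t$. This is how we avoid the $n^2u^2$ drift described in Section 1.

**Lemma 4.4 (One rounding).** *If $Y$ satisfies (2) and $q>0$, then*
$$\ln\mathbb E\,Y^{\pm q}\le q\big(\beta+(1+q)\epsilon^2/8\big).$$

*Proof.* Let $Z=\ln Y$. Since $Z$ lies in an interval of length $\epsilon$, Hoeffding's lemma [15] gives $\ln\mathbb Ee^{\theta Z}\le\theta\,\mathbb EZ+\theta^2\epsilon^2/8$ for all real $\theta$. At $\theta=1$ this yields $\mathbb EZ\ge-\beta-\epsilon^2/8$. Jensen's inequality yields $\mathbb EZ\le\beta$. Now take $\theta=\pm q$. ∎

**Theorem 4.5 (Moments).** *For every expression $t$, every tape $y$ admissible for $(\beta,\epsilon)$, and every $\lambda>0$,*
$$\frac1\lambda\ln\mathbb E\left[\Big(\frac{t(y)}{t(\mathbf 1)}\Big)^{\pm\lambda}\right]\le\Big(\beta+\frac{\epsilon^2}8\Big)h_t(\mathbf 1)+\frac{\epsilon^2}8\,h_t\big(\max(\lambda s_t,p_t)\big),$$
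*where the maximum is taken site by site.*

*Proof.* Put $q_k=\max(\lambda s_t(k),p_t(k))$ and $\eta_k=\beta+(1+q_k)\epsilon^2/8$. Let $k_1<\dots<k_n$ be the sites occurring in $t$, and fix one of the two signs. For $0\le i\le n$, let $\Phi_i$ be the value of $(t^\pm)^\lambda$ at
$$(Y_{k_j}^+,Y_{k_j}^-)=\begin{cases}(y_{k_j},\,1/y_{k_j})&\text{if }j\le i,\\(e^{\eta_{k_j}},\,e^{\eta_{k_j}})&\text{if }j>i.\end{cases}$$
These random variables are bounded, because (2) implies $|\ln y_k|\le\beta+\epsilon$.

Let $i\ge1$, $k=k_i$ and $q=q_k$. By Lemmas 4.2(1) and 4.3, we have $\Phi_i=\phi(y_k^q,y_k^{-q})$ for a concave, nondecreasing function $\phi$. This function is determined by $y_{k_1},\dots,y_{k_{i-1}}$, and hence by $\mathcal F_k$. Jensen's inequality and Lemma 4.4 give
$$\mathbb E[\Phi_i\mid\mathcal F_k]\le\phi\big(\mathbb E[y_k^q\mid\mathcal F_k],\,\mathbb E[y_k^{-q}\mid\mathcal F_k]\big)\le\phi(e^{q\eta_k},e^{q\eta_k})=\Phi_{i-1}.$$
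Using parts 2 and 3 of Lemma 4.2, we conclude that
$$\mathbb E\,t(y)^{\pm\lambda}=\mathbb E\,\Phi_n\le\Phi_0\le t(\mathbf 1)^{\pm\lambda}e^{\lambda h_t(\eta)}.$$
Subadditivity and homogeneity of $h_t$ give the stated bound. ∎

### 4.3 A Logical Predicate

We now show that a program of finite grade produces the same expression $t$ on every tape, and that its type bounds $h_t$ and $p_t$. Some care is needed, because a well-typed program may branch on rounded data in a computation whose result it discards.

**Budgets.** A *finite budget* is a nondecreasing function $H:[0,\infty)^{\mathcal S}\to[0,\infty)$ that depends on finitely many coordinates and satisfies $H(c\xi)=cH(\xi)$ for $c\ge0$. Finite budgets are added, scaled and ordered pointwise.

A *budget* is either a finite budget or an additional greatest element $\top$, with
$$H+\top=\top,\qquad0\cdot\top=0,\qquad s\cdot\top=\top\ \ (s>0),\qquad\infty\cdot0=0,\qquad\infty\cdot H=\top\ \ (H\ne0).$$
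Both operations are monotone. Checking the cases $0$, $\infty$ and $\top$ shows that
$$(s+s')H=sH+s'H,\qquad s(H+H')=sH+sH',\qquad(ss')H=s(s'H).\tag{4}$$

For a finite budget, put
$$s_H(k)=H(\mathbf e_k),\qquad R(H)=H(\mathbf 1),\qquad V(H)=H(s_H).$$
We say that $H$ is *local to* $k$ if it depends only on sites that have $k$ as a prefix.

**Lemma 4.6.** *Let $G$, $G_0$ and $G_1$ be finite budgets.*

1. *If $R(G)=0$, then $G=0$.*
2. *For finite $s$, we have $R(sG)=sR(G)$ and $V(sG)=s^2V(G)$.*
3. *If $G_0$ is local to $k0$ and $G_1$ is local to $k1$, then $V(G_0+G_1)=V(G_0)+V(G_1)$ and $V(\max(G_0,G_1))=\max(V(G_0),V(G_1))$. The same identities hold for $R$.*

*Proof.* On the finitely many coordinates that matter, any $\xi$ is at most a multiple of $\mathbf 1$. This proves part 1. Part 2 follows from homogeneity and $s_{sG}=s\cdot s_G$.

For part 3, let $G$ be the sum or the maximum. On sites with prefix $k0$, the vector $s_{G_1}$ vanishes, so $s_G$ agrees with $s_{G_0}$. Hence $G_0(s_G)=V(G_0)$, and likewise $G_1(s_G)=V(G_1)$. The identities for $R$ are immediate. ∎

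**The predicate.** A *family* of type $\tau$ assigns an element $a_y\in[\![\tau]\!]$ to every tape $y$. Families are paired and applied tape by tape. We define a set $P_\tau(H)$ of families for each budget $H$, by induction on $\tau$.

- $P_{\mathbf{unit}}(H)$ contains the only family.
- $a\in P_{\mathbf{num}_\kappa}(H)$ if $H=\top$, or if all $a_y$ equal one expression $t$ such that $h_t\le H$ and, when $\kappa<\infty$, $p_t\le\kappa s_H$.
- $a\in P_{\sigma_1+\sigma_2}(H)$ if $H=\top$, or if $a=\mathbf{in}_i\,b$ for one fixed $i$ and some $b\in P_{\sigma_i}(H)$.
- $(a,b)\in P_{\sigma\times\tau}(H)$ if $a\in P_\sigma(H)$ and $b\in P_\tau(H)$.
- $(a,b)\in P_{\sigma\otimes\tau}(H)$ if $a\in P_\sigma(H_1)$ and $b\in P_\tau(H_2)$ for some budgets with $H_1+H_2\le H$.
- $a\in P_{!_s\sigma}(H)$ if $a\in P_\sigma(H')$ for some budget with $sH'\le H$.
- $a\in P_{\sigma\multimap\tau}(H)$ if $a(b)\in P_\tau(H+H')$ for all budgets $H'$ and all $b\in P_\sigma(H')$.
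- $a\in P_{M_{r,v}\tau}(H)$ if $r=\infty$, or if for every site $k$ there is a finite budget $G$, local to $k$, with
$$R(G)\le r,\qquad V(G)\le v,\qquad a(k)\in P_\tau(H+G).$$

By induction on $\tau$, the set $P_\tau(H)$ grows with $H$, and $P_\tau(\top)$ contains every family.

**Lemma 4.7 (Fundamental lemma).** *Let $\Gamma\vdash e:\tau$. For each binding $x:_s\sigma$ in $\Gamma$, choose a budget $H_x$ and a family in $P_\sigma(H_x)$. Then the family $([\![e]\!]_y)_y$, evaluated in this environment, belongs to $P_\tau(H_\Gamma)$, where $H_\Gamma=\sum_{x:_s\sigma\in\Gamma}sH_x$.*

*Proof.* We use induction on the derivation. By (4), $H_{s\Gamma+\Theta}=sH_\Gamma+H_\Theta$.

**Structural rules.** Var follows from $H_x\le sH_x$ for $s\ge1$, and Const follows from $h_c=0$ and $p_c=0$. The rules Unit, $\multimap$I, $\multimap$E, $\times$I, $\times$E, $\otimes$I, $+$I, !I, SubNum and SubM follow directly from the definition of $P$.

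For Let, apply the induction hypothesis to $f$, giving $x$ the budget $H_\Gamma$.

For $\otimes$E, the components of $e$ have budgets with $H_1+H_2\le H_\Gamma$. Hence $f$ has budget $sH_1+sH_2+H_\Theta\le sH_\Gamma+H_\Theta$.

For !E, the content of $e$ has a budget $H'$ with $sH'\le H_\Gamma$. Hence $f$ has budget $s'sH'+H_\Theta\le s'H_\Gamma+H_\Theta$.

For $+$E, suppose first that $H_\Gamma=\top$. Since $s>0$, the required budget is $\top$ and there is nothing to prove. Otherwise every tape selects the same branch, and we argue as for Let.

**Case Op.** We may assume that $H=H_\Gamma$ is finite. The estimates on $p$ below are needed only when the index of the result is finite, in which case the index of the argument is finite too.

- For $\mathbf{add}$, the arguments $t_1,t_2$ both have budget $H$. Thus $t=t_1+t_2$ satisfies $h_t\le H$. Also $p_t=\max(p_{t_1},p_{t_2},s_t)\le\kappa s_H$, because $\kappa\ge1$.
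- For $\mathbf{mul}$ and $\mathbf{div}$, the arguments have budgets with $H_1+H_2\le H$. Thus $h_t\le H$ and $p_t=\max(p_{t_1},p_{t_2})\le\kappa s_H$.
- For $\mathbf{pow}_a$, the argument $t$ has a budget $H'$ with $sH'\le H$, which is finite because $s>0$. Thus $h_{t^a}\le aH'\le H$ and $p_{t^a}=p_t\le\kappa s_{H'}\le\kappa's_H$.
- For $\mathbf{test}_C$, the inequality $\infty\cdot H'\le H$ forces $H'=0$. The argument therefore contains no variables, and the outcome is the same on every tape.

In the monadic cases we fix a site $k$. We may assume that the first grade in the conclusion is finite.

**Case Ret.** Take $G=0$.

**Case Rnd.** Take $G(\xi)=\xi_k$, for which $R(G)=V(G)=1$. The claim follows from $h_{tY_k}=h_t+G$ and $p_{tY_k}=p_t$.

**Case Par.** The two components, at sites $k0$ and $k1$, provide budgets $G_0$ and $G_1$. Take $G=\max(G_0,G_1)$ and apply Lemma 4.6(3).

**Case Bind.** Let $a$ be the family denoted by $e$. By assumption, $sr$ and $r'$ are finite. We first choose a budget $G'$ with $a(k0)\in P_\sigma(H_\Gamma+G')$.

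- If $s=0$, take $G'=\top$.
- If $0<s<\infty$, then $r$ is finite, and the induction hypothesis at $k0$ provides $G'$.
- If $s=\infty$, then $r=0$. The budget provided by the induction hypothesis is $0$, by Lemma 4.6(1).

In each case $G_0=sG'$ is finite and local to $k0$, with $R(G_0)\le sr$ and $V(G_0)\le s^2v$.

Now apply the induction hypothesis to $f$, with $x$ bound to $a(k0)$. The resulting family lies in $P_{M_{r',v'}\tau}(sH_\Gamma+G_0+H_\Theta)$. At site $k1$ it therefore provides a finite budget $G_1$, local to $k1$, with $R(G_1)\le r'$ and $V(G_1)\le v'$, and its value there lies in $P_\tau(sH_\Gamma+H_\Theta+G_0+G_1)$. By Lemma 4.6(3), $G=G_0+G_1$ has the required grades. ∎

### 4.4 Error Soundness

For $0<\delta<1$, put $L=\ln(2/\delta)$ and
$$B=\Big(\beta+\frac{\epsilon^2}8\Big)r+\begin{cases}\epsilon\sqrt{vL/2}&\text{if }\kappa^2\epsilon^2v\le8L,\\[2pt]\kappa\epsilon^2v/8+L/\kappa&\text{otherwise.}\end{cases}\tag{5}$$
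In the second case $L/\kappa<\epsilon\sqrt{vL/8}$, so $B$ never exceeds the expression (1).

**Theorem 4.8 (Error soundness).** *Let $\vdash e:M_{r,v}\,\mathbf{num}_\kappa$, with $r$, $v$ and $\kappa$ finite. Let $x$ be the ideal result of $e$, and let $\tilde x$ be its result under a scheme with bias $\beta$ and spread $\epsilon$. Then for every $\lambda\ge\kappa$,*
$$\ln\mathbb E\big[(\tilde x/x)^{\pm\lambda}\big]\le\lambda\Big(\beta+\frac{\epsilon^2}8\Big)r+\frac{\lambda^2\epsilon^2v}8.\tag{6}$$
*Moreover, for every $0<\delta<1$, we have $RP(x,\tilde x)\le B$ with probability at least $1-\delta$.*

*Proof.* Apply Lemma 4.7 with the empty context, at the empty site. It gives one expression $t$, equal to $[\![e]\!]_y(\varnothing)$ for every tape, and a finite budget $G$ such that
$$h_t\le G,\qquad p_t\le\kappa s_G,\qquad R(G)\le r,\qquad V(G)\le v.$$
By Lemma 4.1, $x=t(\mathbf 1)$ and $\tilde x=t(y)$ for an admissible tape $y$.

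For $\lambda\ge\kappa$ we have $\max(\lambda s_t,p_t)\le\lambda s_G$. Consequently
$$h_t(\mathbf 1)\le r,\qquad h_t\big(\max(\lambda s_t,p_t)\big)\le\lambda G(s_G)\le\lambda v.$$
Theorem 4.5 now gives (6).

Let $b_\lambda=(\beta+\epsilon^2/8)r+\lambda\epsilon^2v/8+L/\lambda$. By (6) and Markov's inequality, each of the events $\pm\ln(\tilde x/x)>b_\lambda$ has probability at most $e^{-L}=\delta/2$.

The infimum of $b_\lambda$ over $\lambda\ge\kappa$ is $B$. If $\epsilon^2v>0$, it is attained at $\lambda=\max\big(\kappa,\sqrt{8L/(\epsilon^2v)}\big)$. If $\epsilon^2v=0$, then $b_\lambda$ decreases to $B$ as $\lambda\to\infty$, and the probability bound passes to the limit. ∎

For a deterministic scheme the theorem gives $RP(x,\tilde x)\le ru$. The next corollary applies to the original type system without any new annotations.

**Corollary 4.9.** *Let $\vdash e:M_{ru}\,\mathbf{num}$ in $\Lambda_{\mathbf{num}}$, with $r$ finite, and let $t=[\![e]\!]_{\mathbf 1}(\varnothing)$ be the expression of its ideal run. Let $S=\max_ks_t(k)$, and let $D$ be the nesting depth of square roots in $t$. Then the conclusions of Theorem 4.8 hold with $v=Sr$ and $\kappa=2^D$.*

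*Proof.* By Proposition 3.1 and Lemma 4.7, every tape gives the expression $t$, and $h_t(\mathbf 1)\le r$. Each subexpression $t'$ lies under at most $D$ roots, so $h_{t'}\le2^Dh_t$. Hence $p_t\le2^Ds_t$. For $\lambda\ge2^D$ it follows that $\max(\lambda s_t,p_t)\le\lambda S\mathbf 1$. Apply Theorem 4.5 and conclude as before. ∎

Taking $\epsilon=0$ and $\beta=u$ recovers the error soundness theorem of [1] for every program of its arithmetic instance.

## 5 Case Studies

In these examples, $a_i$ and $b_i$ are exact positive constants and every operation is rounded.

**Example: Continued Fractions.** The step $x\mapsto a_i+b_i/x$ is
$$\lambda x.\,\mathbf{bind}\big(\mathbf{rnd}(b_i/x),\,z.\,\mathbf{rnd}(a_i+z)\big):\mathbf{num}_1\multimap M_{2,2}\mathbf{num}_1 .$$
Thus $n$ steps have type $M_{2n,2n}\mathbf{num}_1$. The table compares the two bounds on $RP$ for stochastic rounding with $u=2^{-23}$ and $\delta=10^{-9}$.

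| Roundings | Worst-case bound of [1] | Theorem 4.8 |
|---|---|---|
| $10^6$ | about $0.12$ | less than $4\times10^{-4}$ |
| $10^9$ | about $119$ | less than $0.013$ |

**Example: Reusing a Result.** The step $x\mapsto a_ix+b_i/x$ uses its argument once in a numerator and once in a denominator:
$$\lambda x.\,\mathbf{bind}\big(\mathbf{par}\langle\mathbf{rnd}(a_ix),\mathbf{rnd}(b_i/x)\rangle,\,z.\,\mathbf{rnd}(\mathbf{add}(z))\big):\mathbf{num}_1\multimap M_{2,2}\mathbf{num}_1 .$$
After $n$ steps, the earliest rounding factors occur exponentially many times in the expression. The grade is still $(2n,2n)$.

**Example: A Running Euclidean Norm.** For the step $x\mapsto\sqrt{x^2+a_i^2}$, let
$$f=\mathbf{bind}\big(\mathbf{par}\langle\mathbf{rnd}(x^2),\mathbf{rnd}(a_i^2)\rangle,\,z.\,\mathbf{rnd}(\mathbf{add}(z))\big).$$
Then $x:_2\mathbf{num}_2\vdash f:M_{2,2}\mathbf{num}_1$, and therefore
$$\lambda x.\,\mathbf{bind}(f,\,z.\,\mathbf{rnd}\sqrt z):\mathbf{num}_2\multimap M_{2,\,3/2}\mathbf{num}_2 .$$
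Although $n$ steps nest $n$ square roots, the index stays equal to $2$. Under stochastic rounding, whenever $3nu^2\le4L$, the error is at most $u\sqrt{3nL/4}+nu^2/4$ with probability at least $1-\delta$.

## 6 Tightness

Both results in this section concern actual stochastic rounding in a binary format, so $\beta=0$ and $\epsilon=\ln(1+u)$. The programs use exact operations between roundings, which both languages permit.

Let $c=1+u/2$ and $\ell(z)=\ln\cosh(z/2)$. Then $\ln c=\epsilon/2+\ell(\epsilon)$, and $\ell(z)\sim z^2/8$ as $z\to0$. The program
$$f=\mathbf{bind}\big(\mathbf{rnd}\,c,\,x.\,\mathbf{ret}(c/x)\big):M_{1,1}\mathbf{num}_1$$
has ideal result $1$. Its rounded result $Z$ satisfies $\ln Z=\ell(\epsilon)\pm\epsilon/2$, with each sign equally likely. We shall also use the fact that running two programs and multiplying their results exactly adds their grades.

**Theorem 6.1 (Asymptotic optimality).** *Let the format, the integer $n$, the finite index $\kappa\ge1$ and $\delta$ vary along a sequence on which $L\to\infty$, $L/n\to0$ and $\kappa\epsilon\to0$. Let $B$ be given by (5) with $r=v=n$, and fix $0<\theta<1$. From some point on, there is a closed program of type $M_{n,n}\mathbf{num}_\kappa$ whose error exceeds $\theta B$ with probability greater than $\delta$.*

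*Proof.* Define programs of type $M_{\kappa,\kappa^2}\mathbf{num}_1$ by
$$g_0=\mathbf{bind}(f,\,x.\,\mathbf{ret}\,x^\kappa),\qquad g_{i+1}=\mathbf{bind}\big(\mathbf{par}\langle g_i,g_i\rangle,\,z.\,\mathbf{ret}(\mathbf{add}(z)/2)\big).$$
Then $f_i=\mathbf{bind}(g_i,\,x.\,\mathbf{ret}\,x^{1/\kappa})$ has type $M_{1,1}\mathbf{num}_\kappa$ and ideal result $1$. The program $g_i$ averages $2^i$ independent copies of $Z^\kappa$. By the law of large numbers, as $i\to\infty$ the logarithm of the result of $f_i$ tends in probability to
$$\mu=\kappa^{-1}\ln\mathbb EZ^\kappa=\ell(\epsilon)+\ell(\kappa\epsilon)/\kappa>0.$$

Let $m_*=\min\big(n,8L/(\kappa\epsilon)^2\big)$ and $m=\lfloor m_*\rfloor$. The hypotheses give $L/m\to0$ and $m/m_*\to1$. In both cases of (5),
$$B=\frac{n\epsilon^2}8+\frac{(n-m_*)\kappa\epsilon^2}8+\epsilon\sqrt{m_*L/2}.\tag{7}$$

Multiply the results of $m$ runs of $f$ and $n-m$ runs of $f_i$. This program has type $M_{n,n}\mathbf{num}_\kappa$ and ideal result $1$. Its rounded result satisfies
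$$\ln\tilde x=m\,\ell(\epsilon)+\tfrac\epsilon2T_m+W,$$
where $T_m$ is a sum of $m$ independent uniform signs, and $W$ is the independent contribution of the runs of $f_i$.

Fix $\theta'\in(\theta,1)$. Choose $i$ so large that $W\ge\theta'(n-m)\mu$ with probability at least $1/2$.

The moderate deviation principle [20, Thm. 3.7.1] gives $\ln\Pr[T_m\ge z\sqrt m]\sim-z^2/2$ whenever $z\to\infty$ and $z/\sqrt m\to0$. Hence, from some point on,
$$\Pr\big[T_m\ge\theta'\sqrt{2mL}\big]=e^{-(\theta'^2+o(1))L}>4e^{-L}=2\delta .$$
Both events therefore hold together with probability greater than $\delta$. When they do,
$$\ln\tilde x\ge\theta'\Big(n\,\ell(\epsilon)+(n-m)\frac{\ell(\kappa\epsilon)}\kappa+\epsilon\sqrt{mL/2}\Big)\ge(\theta'-o(1))B,$$
by (7). This eventually exceeds $\theta B$. ∎

**Proposition 6.2 (The index is necessary).** *In every binary format there are $\Lambda_{\mathbf{num}}$ programs $e_n:M_{nu}\mathbf{num}$ whose error under stochastic rounding exceeds $n\epsilon/8$ with probability tending to $1$ as $n\to\infty$. In $\Lambda_{\mathbf{sr}}$ they have type $M_{n,n}\mathbf{num}_\kappa$ with $\kappa<12/\epsilon$.*

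*Proof.* Let $\kappa$ be the least power of two with $\kappa\ge6/\epsilon$, and let
$$g=\mathbf{bind}\Big(f,\ x.\,\mathbf{ret}\big((1+x^\kappa)/2\big)^{1/\kappa}\Big).$$
Write the two powers as repeated multiplications and square roots, and name the intermediate results with $\mathbf{let}$. Then $g$ is a $\Lambda_{\mathbf{num}}$ program of type $M_u\mathbf{num}$, and it has type $M_{1,1}\mathbf{num}_\kappa$ in $\Lambda_{\mathbf{sr}}$.

The ideal result of $g$ is $1$. The logarithm of its rounded result is at least $\max(0,\ln Z)-(\ln2)/\kappa$. Its mean is therefore at least $\epsilon/4-(\epsilon\ln2)/6>\epsilon/8$. Let $e_n$ multiply the results of $n$ runs of $g$, and apply the law of large numbers. ∎

Thus, when $r=v$, no bound that depends on the program only through its grades can improve on the worst case by more than a constant factor.

## 7 Extending the Language with Subtraction

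Let $\mathbf{real}_\kappa=\mathbf{num}_\kappa\times\mathbf{num}_\kappa$, where the pair $\langle x_1,x_2\rangle$ represents $x_1-x_2$. The pair is only a device for the analysis; a machine stores the difference.

Negation swaps the components, and addition acts componentwise. Multiplication is
$$\langle x_1,x_2\rangle\cdot\langle x_1',x_2'\rangle=\langle x_1x_1'+x_2x_2',\ x_1x_2'+x_2x_1'\rangle .$$
Division by a positive number also acts componentwise. The rules of Section 3 give the three binary operations the types
$$\mathbf{real}_\kappa\times\mathbf{real}_\kappa\multimap\mathbf{real}_\kappa,\qquad\mathbf{real}_\kappa\otimes\mathbf{real}_\kappa\multimap\mathbf{real}_\kappa,\qquad\mathbf{real}_\kappa\otimes\mathbf{num}_\kappa\multimap\mathbf{real}_\kappa.$$

We extend Rnd to $\mathbf{real}_\kappa$, again with grade $(1,1)$. The scheme is applied to $x_1-x_2$, and both components are multiplied by the resulting factor. The factor is $1$ if the difference is zero. Denotationally, $(t_1,t_2)$ becomes $(t_1Y_k,t_2Y_k)$. The proof of Lemma 4.1 is unchanged, and the new case of Lemma 4.7 holds with $G(\xi)=\xi_k$ for both components.

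**Corollary 7.1.** *Let $\vdash e:M_{r,v}\mathbf{real}_\kappa$, with $r$, $v$ and $\kappa$ finite, and let $\langle x_1,x_2\rangle$ be its ideal result. Let $x=x_1-x_2$, and let $\tilde x$ be the number computed under a scheme with bias $\beta$ and spread $\epsilon$. With probability at least $1-\delta$,*
$$|\tilde x-x|\le(x_1+x_2)(e^B-1).$$

*Proof.* The proof of Theorem 4.8 gives (6) for each of the ratios $X_i=\tilde x_i/x_i$. Put
$$U=\sum_{i=1}^2\frac{x_i}{x_1+x_2}\max(X_i,1/X_i).$$
Since $|X_i-1|\le\max(X_i,1/X_i)-1$, we have $|\tilde x-x|\le(x_1+x_2)(U-1)$. For $\lambda\ge\kappa\ge1$, convexity gives
$$\mathbb EU^\lambda\le\max_i\mathbb E\big[X_i^\lambda+X_i^{-\lambda}\big].$$
By (6) and Markov's inequality, $\Pr[\ln U>b_\lambda]\le2e^{-L}=\delta$. Optimize over $\lambda$ as before. ∎

The same argument applies directly to computation graphs. Consider any acyclic graph of rounded $+$, $-$ and $\times$ operations on exact real inputs, and assign increasing sites to its operations in order of execution. Let $\bar x$ be its exact value when the inputs are replaced by their absolute values and subtractions by additions.

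Define $h$ on nodes as follows. It is $0$ at inputs. At site $k$, it is $\max(h_1,h_2)+\xi_k$ for a sum or difference and $h_1+h_2+\xi_k$ for a product, where $h_1$ and $h_2$ belong to the operands.

**Corollary 7.2.** *For such a graph, let $r=R(h)$ and $v=V(h)$ at the output node, and let $\kappa=1$. Under a scheme with bias $\beta$ and spread $\epsilon$, we have $|\tilde x-x|\le\bar x\,(e^B-1)$ with probability at least $1-\delta$.*

*Proof.* For $\zeta>0$, represent each input $c$ by $\langle\max(c,0)+\zeta,\ \max(-c,0)+\zeta\rangle$. By induction, both expressions $t$ at a node satisfy $h_t=h$. They contain no powers, so $p_t\le s_t$. Theorem 4.5 therefore gives (6) for $\lambda\ge1$, and the proof of Corollary 7.1 applies. The computed number does not depend on $\zeta$, while $x_1+x_2$ decreases to $\bar x$ as $\zeta\downarrow0$. ∎

If the operands of a product never share a rounding, then $s_h\le\mathbf 1$, and so $v\le r$. This is the setting of [8, Thms. 3.3 and 3.6], whose bound for stochastic rounding reads, in our notation,
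$$\bar x\sqrt{u\big((1+u)^{2r}-1\big)L}\ \ge\ \bar x\,u\sqrt{2rL}.$$
As $ru^2L\to0$, Corollary 7.2 gives at most $(1+o(1))\,\bar x\,u\sqrt{rL/2}$, which halves the leading constant. For fixed $\delta$, it also stays small relative to $\bar x$ whenever $r\ll u^{-2}$, whereas the displayed bound grows exponentially in $ru$. Finally, it places no restriction on products.

## 8 Related Work

**Type systems for roundoff error.** The core language, the worst-case grade and its interaction with sensitivity are due to Kellison and Hsu [1]; Kellison's dissertation [2] gives a longer account. Bean [3] uses types to obtain worst-case backward error bounds. We recall, from later work on Numerical Fuzz, a worst-case rule of the shape of Par under the name *factor*, as well as the use of the folklore encoding of signed numbers by pairs. We claim neither device as new.

**Probabilistic rounding error analysis.** Higham and Mary [6] proved square-root bounds for products of independent rounding factors and their reciprocals. Connolly, Higham and Mary [7] weakened independence to mean independence and showed that stochastic rounding satisfies it. Variance bounds [9] give estimates for particular algorithms that remain useful for very large $n$, with polynomial dependence on $1/\delta$. Hallman and Ipsen [13] give data-dependent bounds for summation, which can be smaller than any bound determined by a type.

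Nonlinear errors have been treated for particular algorithms, such as variance computation [10] and exponentiation (see [12]). The authors of [8] propose the Doob–Meyer decomposition for the general case, which reduces the problem to bounding a drift. Tao, Fu, Chen and Jeannin [14] study a different question, in which the inputs are random. We know of no earlier square-root bound, valid to all orders, for arbitrary subtraction-free programs with division, roots and shared results.

**Hölder-type inequalities.** Theorem 4.5 is related to Finner's generalization of Hölder's inequality [17]. Proving such inequalities by Jensen's inequality and the concavity of geometric means is a known technique; see [18]. The concavity of series and parallel combinations is classical in network theory [19], and carrying a value together with its reciprocal parallels the dual-rail encoding of Boolean circuits. Lemma 4.3 combines these ideas and identifies the required exponents with sensitivities.

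**Quadratic grades.** Scaling a grade by the square of a sensitivity is familiar from concentrated differential privacy [21], and Bunched Fuzz [22] brings $L^p$ metrics to sensitivity types. Resource-indexed logical predicates and tree-indexed sources of randomness are standard tools.

## 9 Conclusion and Future Directions

For the arithmetic instance of Numerical Fuzz, a variance grade and a root index turn worst-case error soundness into a concentration theorem. The theorem holds for every finite typing and every rounding scheme of bounded bias and spread. For stochastic rounding, it is asymptotically optimal over programs with $r=v$, although it need not be tight for an individual program.

Several limitations remain. We exclude underflow and overflow, and we do not treat general recursion or results that depend on a test of rounded data. Denominators and arguments of roots must have a positive numeric type. The square-root gain requires small bias, so the theorem does not provide it for round-to-nearest. We have not implemented inference of $v$ and $\kappa$, which is a natural next step.
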